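\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ff}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathbf d}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\con}[1]{\overset{#1}{\frown}}

\begin{document}

\begin{center}
{\Large\bf An entropic Wiener--Wigner transfer principle\\[2pt] for chaoses of unbounded order}
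\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

{\small
\noindent{\bf Abstract}: We compare vectors of normalized Wiener and Wigner integrals built on the same fully symmetric kernels, with nondegenerate covariance and arbitrary orders. In a smooth distance, the Wigner vector differs from a semicircular family by at most $C\max_i(1+E[F_i^2\log F_i^2])/n_i$. Here $F_i$ is the $i$th Wiener integral, $n_i$ is its order, and $C$ depends only on the dimension and the covariance. The rate is optimal. It follows that Gaussian convergence implies weak semicircular convergence even when the orders are unbounded, a regime in which the converse fails. If the orders diverge and the $L^2$ mass of each Wiener integral is asymptotically carried by $\{F^2\le e^{\alpha n}\}$ for some $\alpha<1$, then weak semicircular convergence is equivalent to the vanishing of one contraction per kernel. This criterion is false for every $\alpha>1$.

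\medskip
\noindent{\bf Key words}: Entropy; Free Brownian Motion; Segal--Bargmann Transform; Semicircular Family; Transfer Principle; Wiener Chaos; Wigner Chaos.

\medskip
\noindent{\bf 2020 Mathematics Subject Classification}: 46L54, 60F05, 60H05, 60H07.
}

\section{Introduction}

Let $W$ be a classical Brownian motion, and let $S$ be a free Brownian motion in a tracial $W^*$-probability space $(\mathscr A,\ff)$. Write $H=L^2(\RR_+;\RR)$, and let $H^{\odot n}$, $n\ge1$, be the space of real, fully symmetric kernels in $L^2(\RR_+^n)$. A kernel $f\in H^{\odot n}$ of norm one defines a Wiener integral and a Wigner integral,
\begin{equation}\label{e:FX}
F=\frac{I^W(f)}{\sqrt{n!}},\qquad X=I^S(f),
\end{equation}
both centered and of variance one. The letters $f$, $F$, $X$, with any indices, will always be related in this way.

Fix $d\ge1$. We call a sequence $(f_k^{(1)},\dots,f_k^{(d)})_{k\ge1}$ \emph{admissible} if each $f_k^{(i)}$ is a fully symmetric unit kernel, of some order $n_k^{(i)}$, and
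\[
E[F_k^{(i)}F_k^{(j)}]=\ff(X_k^{(i)}X_k^{(j)})\longrightarrow c(i,j)
\]
for a positive definite matrix $c$. We then write $X_k=(X_k^{(1)},\dots,X_k^{(d)})$, and $s=(s_1,\dots,s_d)$ denotes a semicircular family with covariance $c$.

The fourth moment theorems of Nualart and Peccati \cite{NP} and of Peccati and Tudor \cite{PT} have free counterparts, due to Kemp, Nourdin, Peccati and Speicher \cite{KNPS} for $d=1$ and to Nourdin, Peccati and Speicher \cite{NPS} for $d\ge2$. Together they yield the following \emph{transfer principle}.

\begin{theorem}[See \cite{KNPS,NPS}]\label{t:old}
Consider an admissible sequence whose orders do not depend on $k$. Then $X_k$ converges in distribution to $s$ if and only if each $F_k^{(i)}$ converges in law to $\mathscr N(0,1)$.
\end{theorem}

The proof goes through moments, and these are under control only because the orders are fixed. In this paper we ask what the law of a Wiener integral says about the corresponding Wigner integral when the order is large. The answer is given by the entropy
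\[
\Ent(F^2)=E[F^2\log F^2],
\]
which lies between $0$ and a constant times $n$. We show that $X$ is nearly semicircular unless this entropy is of order $n$, whether or not $F$ is nearly Gaussian.

We use a distance $\dd$ between $d$-tuples which compares the Fourier transforms of all their linear matrix pencils (Definition \ref{d:dist}). For $d=1$ it dominates the distance $d_{\mathcal C_2}$ of \cite{KNPS}.

\begin{theorem}\label{t:entropy}
Let $d\ge1$ and $\lambda>0$. Let $f_i\in H^{\odot n_i}$, $i=1,\dots,d$, be unit kernels of arbitrary orders, and assume that the eigenvalues of the matrix $c=(E[F_iF_j])$ are at least $\lambda$. If $s$ is a semicircular family with covariance $c$, then
\[
\dd\big((X_1,\dots,X_d),s\big)\le C(d,\lambda)\,\max_{1\le i\le d}\frac{1+\Ent(F_i^2)}{n_i}.
\]
\end{theorem}

We say that $X_k$ converges \emph{weakly} to $s$ if the spectral distribution of every linear matrix pencil in $X_k$ converges weakly to that of the same pencil in $s$. For bounded orders this is ordinary convergence in distribution. With this notion, one half of Theorem \ref{t:old} holds for all orders.

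\begin{theorem}\label{t:transfer}
For an admissible sequence with arbitrary orders, either of the following conditions implies that $X_k$ converges weakly to $s$.
\begin{enumerate}
\item Each $F_k^{(i)}$ converges in law to $\mathscr N(0,1)$.
\item For each $i$, we have $n_k^{(i)}\to\infty$, and $F_k^{(i)}$ converges in law to some random variable of variance one.
\end{enumerate}
\end{theorem}

Our last theorem reaches into the regime where the entropy is proportional to the order. Up to a critical exponential size of $F^2$, it gives a necessary and sufficient condition for semicircular convergence, and this condition can be read on the Wiener space.

\begin{theorem}\label{t:criterion}
Consider an admissible sequence all of whose orders tend to infinity. Assume that, for some $\alpha\in(0,1)$ and every $i$,
\begin{equation}\label{e:tail}
E\Big[(F_k^{(i)})^2\,\mathbf 1_{\{(F_k^{(i)})^2>\exp(\alpha n_k^{(i)})\}}\Big]\longrightarrow0 .
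\end{equation}
Then the following assertions are equivalent.
\begin{enumerate}
\item $X_k$ converges weakly to $s$.
\item For each $i$, the law of $X_k^{(i)}$ converges weakly to the standard semicircular law.
\item For each $i$, $\|f_k^{(i)}\con1f_k^{(i)}\|\to0$.
\item For each $i$, $\sup_{\|h\|_H=1}E[(F_k^{(i)})^2\,I^W(h)^2]=o(n_k^{(i)})$.
\end{enumerate}
\end{theorem}

The next statement, in which $d=1$, shows the limits of these results.

\begin{proposition}\label{p:sharp}\leavevmode
\begin{itemize}
\item[(a)] There is an absolute constant $C$ such that, whenever $576/n\le\delta\le1$, some unit kernel $f\in H^{\odot n}$ satisfies $(1+\Ent(F^2))/n\le C\delta$ and $d_{\mathcal C_2}(X,s)\ge\delta/C$.
\item[(b)] It can happen that $F_k\to\mathscr N(0,1)$ in law, and hence $X_k\to s$ weakly, while both $E[F_k^4]$ and $\ff(X_k^4)$ tend to infinity.
\item[(c)] It can happen that $X_k\to s$ weakly while $F_k\to0$ almost surely.
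\item[(d)] There is a sequence of diverging orders which satisfies \eqref{e:tail} for every $\alpha>1$, and for which assertion {\rm(3)} of Theorem \ref{t:criterion} holds but assertion {\rm(2)} fails.
\end{itemize}
\end{proposition}

Thus $1$ is the critical exponent in Theorem \ref{t:criterion}. We do not decide the case $\alpha=1$.

\begin{remark}
Earlier bounds for semicircular approximation on the Wigner chaos are expressed through fourth moments, with constants that grow with the order. See \cite{KNPS} for double integrals, Bourguin and Campese \cite{BC} and C\'ebron \cite{Ce} for general orders, Diez \cite{Di} for vectors, and Chen and Li \cite{CL} for sums of two integrals. For fully symmetric kernels, \cite{Ce} gives $W_2(X,s)^2\le n(\ff(X^4)-2)$. The fourth moment formula of \cite{NP} implies $n^2(\ff(X^4)-2)\le E[F^4]-3$, so this route yields semicircular convergence when $E[F^4]-3=o(n)$. By Jensen's inequality, $\Ent(F^2)\le\frac2{q-2}\log E|F|^q$ for $q>2$. As $n\to\infty$, Theorem \ref{t:entropy} therefore only needs $E|F|^q=e^{o(n)}$ for one $q>2$. By Proposition \ref{p:sharp}(b), Theorem \ref{t:transfer} covers sequences about which no bound in terms of $\ff(X^4)-2$ gives information, whatever its constant.
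\end{remark}

\begin{remark}
A unit kernel $f\in H^{\odot n}$ is a wave function of $n$ bosons, and $f\con{n-1}f$ is its one-particle density matrix. Assertion (3) of Theorem \ref{t:criterion} says that there is no Bose--Einstein condensation in the sense of Penrose and Onsager \cite{PO}. Below the critical exponent, condensation is thus the only obstruction to a semicircular limit.
\end{remark}

The proofs replace $f$ by a nearby kernel whose contractions decay geometrically. We obtain this kernel by truncating the Segal--Bargmann transform of $F$ and applying the minimax theorem. Three ideas are borrowed. Studying reduced density matrices through coherent states is standard in work on the quantum de Finetti theorem, see \cite{LNR}. Lemma \ref{l:threshold} uses F\"ollmer's drift \cite{Fo}, examined at a small time in the spirit of Eldan \cite{El}. The decomposition \eqref{e:wick} is the one behind the Haagerup-type inequality for Wigner integrals in \cite{BS}.

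Section \ref{s:def} fixes the notation and collects standard facts. All proofs are in Section \ref{s:proofs}.

\section{Definitions and notation}\label{s:def}

\subsection{Kernels and contractions}
For kernels $g,h$, the contraction $g\con ph$ is obtained by integrating the last $p$ variables of $g$ against the first $p$ variables of $h$, in nested order. Let $g\in H^{\odot n}$ and $0\le p\le n$. We write $\eps_p(g)$ for the norm of the operator $h\mapsto g\con ph$ from $H^{\otimes p}$ to $H^{\otimes(n-p)}$. We put $\rho_p(g)=\|g\con pg\|^2$, which is the sum of the fourth powers of the singular values of this operator. Hence
\begin{equation}\label{e:epsrho}
\eps_p=\eps_{n-p}\le\|g\|,\qquad \rho_p=\rho_{n-p},\qquad \eps_p^4\le\rho_p\le\eps_p^2\|g\|^2 .
\end{equation}
If $p$ variables of $g$ are integrated against any $p$ variables of a kernel $h$, the result has norm at most $\eps_p(g)\|h\|$. The free and classical product formulae \cite{BS,Ja} give, for unit vectors $f\in H^{\odot n}$ and $h\in H$,
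\begin{align}
\ff(I^S(g)^4)&=2\|g\|^4+\sum_{p=1}^{n-1}\rho_p(g),\label{e:four}\\
E[F^2I^W(h)^2]&=1+2n\|f\con1h\|^2.\label{e:number}
\end{align}

\subsection{Wigner integrals and matrix pencils}
We realize $S$ on the full Fock space $\mathcal F=\CC\Omega\oplus\bigoplus_{m\ge1}H_\CC^{\otimes m}$, with $\ff=\la\,\cdot\,\Omega,\Omega\ra$. Kernels are vectors of $\mathcal F$, and $I^S(g)\Omega=g$. Let $T_p(g)\xi=g\con p\xi$, with the value $0$ if $\xi$ has order less than $p$. For $g\in H^{\odot n}$, the product formula \cite[Section 5.3]{BS} reads
\begin{equation}\label{e:wick}
I^S(g)=\sum_{p=0}^nT_p(g),\qquad \|T_p(g)\|=\eps_p(g),\qquad T_p(g)^*=T_{n-p}(g).
\end{equation}
For any kernel $h$ we write $L(h)\xi=h\otimes\xi$, so that $T_0(g)=L(g)$.

\begin{definition}\label{d:dist}
A \emph{pencil} is a family $a=(a_0,\dots,a_d)$ of Hermitian $N\times N$ matrices, for some $N\ge1$, such that $|a|:=\sum_{j\ge1}\|a_j\|>0$. For a self-adjoint $d$-tuple $Y$, put $a(Y)=a_0\otimes1+\sum_{j\ge1}a_j\otimes Y_j$. Let $\tau=\tr\otimes\ff$, where $\tr$ is the normalized trace. We set
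\[
\dd(Y,Y')=\sup_a\frac{|\tau(e^{\ii a(Y)})-\tau(e^{\ii a(Y')})|}{|a|^2}.
\]
We say that $Y_k\to Y$ \emph{weakly} if $\tau(e^{\ii a(Y_k)})\to\tau(e^{\ii a(Y)})$ for every pencil $a$.
\end{definition}

For $d=1$, the distance $d_{\mathcal C_2}(Y,Y')$ is the supremum of $|\ff(h(Y))-\ff(h(Y'))|$ over the functions $h(x)=\int e^{\ii tx}\mu(dt)$ with $\int t^2|\mu|(dt)\le1$. Clearly $d_{\mathcal C_2}\le\dd$.

For tuples bounded in operator norm, weak convergence is equivalent to convergence of mixed moments. Indeed, given $i_1,\dots,i_r$, take $N=r$, $a_0=0$ and $a_j=\sum_{l:\,i_l=j}(\zeta e_{l,l+1}+\bar\zeta e_{l+1,l})$, where $|\zeta|=1$ and the matrix units are indexed modulo $r$. The coefficient of $\zeta^r$ in $\tau(a(Y)^r)$ is then $\ff(Y_{i_1}\cdots Y_{i_r})$.

For bounded self-adjoint $A$ and $R$, Duhamel's formula gives $\|e^{\ii(A+R)}-e^{\ii A}\|\le\|R\|$. If $A,R\in M_N(\CC)\otimes\mathscr A$, the same bound holds in the norm of $L^2(\tau)$, and
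\begin{equation}\label{e:taylor}
|\tau(e^{\ii(A+R)})-\tau(e^{\ii A})-\ii\tau(Re^{\ii A})|\le\tfrac12\|R\|_2^2 .
\end{equation}

\subsection{Entropy and the Segal--Bargmann transform}\label{ss:SB}
By hypercontractivity \cite[Chapter 5]{Ja}, a random vector $A$ with components in the $p$th Wiener chaos satisfies $\|A\|_q\le(q-1)^{p/2}\|A\|_2$ for $q\ge2$. In particular $E[F^4]\le9^n$, and so $\Ent(F^2)\le n\log9$. For $\alpha>0$ put
\[
\mathcal E_\alpha(F)=E\big[F^2(n^{-1}\log F^2-\alpha)_+\big].
\]
From $\log F^2\le n\log9+9^{-n}F^2$ we get
\begin{equation}\label{e:Ealpha}
n^{-1}\Ent(F^2)-\alpha\le\mathcal E_\alpha(F)\le(\log9)\,E[F^2\mathbf 1_{\{F^2>e^{\alpha n}\}}]+n^{-1}.
\end{equation}

Fix an orthonormal basis $(e_j)$ of $H$. A kernel is \emph{finite} if it involves only $e_1,\dots,e_D$ for some $D$. Finite unit kernels are dense in the unit sphere of $H^{\odot n}$. By hypercontractivity, $\Ent(F^2)$ and $\mathcal E_\alpha(F)$ are continuous on that sphere.

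Let $\gamma$ be the standard Gaussian measure on $\RR^D$, and let $\gamma_\CC=\pi^{-D}e^{-|z|^2}dz$ on $\CC^D$. The Segal--Bargmann transform \cite{Ba} sends a polynomial $G$ to $z\mapsto\int G(z+x)\gamma(dx)$. It is an isometry from $L^2(\gamma)$ into $L^2(\gamma_\CC)$, and it commutes with translations and derivatives. For $g\in(\CC^D)^{\odot n}$ write
\[
g(z)=\sum g_{i_1\dots i_n}z_{i_1}\cdots z_{i_n},\qquad \Phi_g(z)=g(z)/\sqrt{n!}.
\]
The map $g\mapsto\Phi_g$ is unitary onto the homogeneous holomorphic polynomials of degree $n$.

If $f$ is a finite unit kernel, then $F$ is a polynomial on $(\RR^D,\gamma)$ whose transform is $\Phi:=\Phi_f$. The \emph{Husimi measure} of $f$ is the probability measure $\nu=|\Phi|^2\gamma_\CC$. It is invariant under $z\mapsto e^{\ii t}z$. For real $v$, the isometry gives $\int|\Phi(z+v)|^2d\gamma_\CC=\int F(x+v)^2d\gamma$, that is,
\[
E_\nu[e^{2v\cdot\re z}]=e^{|v|^2/2}\int F^2e^{v\cdot x}d\gamma .
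\]
Consequently,
\begin{equation}\label{e:marginal}
\text{the law of $2\re z$ under $\nu$ is the convolution $(F^2\gamma)*\gamma$.}
\end{equation}

\section{Proofs of the main results}\label{s:proofs}

All three theorems rest on the following approximation statement.

\begin{proposition}\label{p:key}\leavevmode
\begin{itemize}
\item[(A)] There are absolute constants $C$ and $\theta\in(0,1)$ with the following property. For every unit kernel $f\in H^{\odot n}$, with $\eta=(1+\Ent(F^2))/n$, there is $g\in H^{\odot n}$ such that
\[
\|f-g\|^2\le C\eta,\qquad \eps_p(g)^2\le C\eta\,\theta^{\min(p,n-p)}\quad(1\le p\le n-1).
\]
\item[(B)] Let $\alpha\in(0,1)$, and let $f_k\in H^{\odot n_k}$ be unit kernels with $n_k\to\infty$ and $\mathcal E_\alpha(F_k)\to0$. Then there are $g_k\in H^{\odot n_k}$ with $\|g_k\|\le1$ such that
\[
\|f_k-g_k\|\to0,\qquad \eps_p(g_k)^2\le C\theta^{\min(p,n_k-p)}\quad(1\le p\le n_k-1),
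\]
where $C$ and $\theta\in(0,1)$ depend only on $\alpha$.
\end{itemize}
\end{proposition}

By the density and continuity noted in Section \ref{ss:SB}, it suffices to prove this for finite kernels. No constant below depends on $D$.

\subsection{Two lemmas on contractions}
A \emph{test of degree $p$} is a function $b(z)=\sum_j|h_j(z)|^2$ on $\CC^D$, where the $h_j$ are finitely many elements of $(\CC^D)^{\odot p}$ with $\sum_j\|h_j\|^2=1$. Write $(n)_p=n!/(n-p)!$.

\begin{lemma}\label{l:dual}
Let $f\in H^{\odot n}$ be a finite unit kernel, let $m<n$, and let $w_1,\dots,w_m\ge0$. Suppose that
\[
E_\nu\min\Big(1,\sum_{p=1}^m\frac{w_pb_p}{(n)_p}\Big)\le\kappa
\]
whenever each $b_p$ is a test of degree $p$. Then some $g\in H^{\odot n}$ with $\|g\|\le1$ satisfies $\|f-g\|^2+\sum_{p=1}^mw_p\eps_p(g)^2\le\kappa$.
\end{lemma}

\begin{proof}
Let $g$ range over the unit ball of $(\CC^D)^{\odot n}$. Let $R_p(g)$ be the positive operator on $(\CC^D)^{\odot p}$ with quadratic form $h\mapsto\|g\con p\bar h\|^2$. Then $\eps_p(g)^2$ is the maximum of $\operatorname{Tr}(\sigma_pR_p(g))$ over the positive operators $\sigma_p$ of trace one. The function
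\[
J(g,\sigma)=\|f-g\|^2+\sum_pw_p\operatorname{Tr}(\sigma_pR_p(g))
\]
is continuous, convex in $g$ and affine in $\sigma=(\sigma_p)$, and both variables range over compact convex sets. By the minimax theorem, $\min_g\max_\sigma J=\max_\sigma\min_gJ$. The function $\max_\sigma J(\cdot,\sigma)$ is convex and invariant under complex conjugation, so it has a real minimizer. It is therefore enough to find, for each $\sigma$, a complex $g$ with $J(g,\sigma)\le\kappa$.

Write $\sigma_p=\sum_j\la\,\cdot\,,h_{p,j}\ra h_{p,j}$, and let $b_p=\sum_j|h_{p,j}(z)|^2$ be the corresponding test. Put $w=\sum_pw_pb_p/(n)_p$ and $\chi=\mathbf 1_{\{w\le1\}}$. Define $g$ by letting $\Phi_g$ be the orthogonal projection of $\chi\Phi$ onto the homogeneous holomorphic polynomials of degree $n$. Then $\|g\|\le1$ and $\|f-g\|^2\le\nu(w>1)$.

Let $h\in(\CC^D)^{\odot p}$, and let $v\in(\CC^D)^{\odot(n-p)}$ be a unit vector. The product $h(z)v(z)$ is holomorphic and homogeneous of degree $n$, and $\int|v(z)|^2d\gamma_\CC=(n-p)!$. Hence
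\[
|\la g,h\otimes v\ra|=\frac1{\sqrt{n!}}\Big|\int\chi\Phi\,\overline{h(z)v(z)}\,d\gamma_\CC\Big|
\le\Big(\frac{E_\nu[\chi|h(z)|^2]}{(n)_p}\Big)^{1/2}.
\]
The supremum of the left side over $v$ is $\|g\con p\bar h\|$. It follows that
\[
J(g,\sigma)\le\nu(w>1)+E_\nu[\chi w]=E_\nu\min(1,w)\le\kappa.\qedhere
\]
\end{proof}

We will apply Lemma \ref{l:dual} only for $p$ up to a small fraction of $n$. Symmetry then controls the remaining contractions.

\begin{lemma}\label{l:middle}
Let $g\in H^{\odot n}$ with $\|g\|\le1$.
\begin{itemize}
\item[(i)] For $1\le p\le n-1$, we have $\rho_p(g)\le\rho_1(g)+4/n$.
\item[(ii)] Let $\theta\in(0,1)$, $\delta\in(0,1/4]$, $K\ge1$ and $1/n\le\kappa\le K$. Suppose that $\eps_p(g)^2\le\kappa\theta^p$ for $1\le p\le\delta n$. Then $\eps_p(g)^2\le C\kappa\,\theta_1^{\min(p,n-p)}$ for $1\le p\le n-1$, where $C$ and $\theta_1\in(0,1)$ depend only on $\theta,\delta,K$.
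\end{itemize}
\end{lemma}

\begin{proof}
For $A\subset\{1,\dots,2n\}$ with $|A|=n$, put $v_A(t)=g(t_A)g(t_{A^c})$, an element of $L^2(\RR_+^{2n})$. By symmetry of $g$, we have $\la v_A,v_B\ra=\rho_{|A\setminus B|}$.

Let $0\le l\le p$ and $m\ge1$ satisfy $p+2l(m-1)\le n$. Then $\{1,\dots,2n\}$ contains disjoint sets $C_0,C_1,C_2$ of sizes $n-p$, $p-l$, $p-l$, and $2l$ further disjoint blocks of size $m$. Let $A$ consist of $C_0\cup C_1$ and one independent uniform point from each of the first $l$ blocks. Let $B$ consist of $C_0\cup C_2$ and one such point from each of the last $l$ blocks. We always have $|A\setminus B|=p$. If $A'$ is an independent copy of $A$, then $|A\setminus A'|$ is binomial with parameters $l$ and $1-1/m$, and the same holds for $B$. Therefore
\begin{equation}\label{e:binom}
\rho_p=\la Ev_A,Ev_B\ra\le\|Ev_A\|\,\|Ev_B\|=\sum_{j=0}^l\binom lj\Big(1-\frac1m\Big)^jm^{j-l}\rho_j .
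\end{equation}

We may assume $p\le n/2$. For (i), take $l=1$ and $m=\lfloor n/4\rfloor+1$. For (ii), let $p>\delta n$, and take $l=\lfloor\delta n\rfloor$ and $m=2$. Since $\rho_j\le K\theta^j$ for $0\le j\le l$, \eqref{e:binom} gives $\eps_p^4\le K(\frac{1+\theta}2)^l$. Thus, for some $\theta_1\in[\theta,1)$,
\[
\eps_p^2\le C'\theta_1^n\le Cn^{-1}\theta_1^{n/2}\le C\kappa\theta_1^p.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{p:key}(A)}
Put $\delta=1/112$. For $1\le p\le\delta n$, let $b_p=\sum_j|h_{p,j}(z)|^2$ be a test of degree $p$. Consider the vector-valued polynomial $A_p=(I^W(h_{p,j})/\sqrt{p!})_j$ on $\RR^D$, which has norm one in $L^2(\gamma)$. If $u\ge6p$, hypercontractivity with the exponent $q=u/(ep)\ge2$ gives
\[
\gamma\big(p|A_p|^{2/p}>u\big)\le e^{-pq/2}\le e^{-u/6}.
\]
The function $Y=\max_p(p|A_p|^{2/p}-6p)_+$ therefore satisfies
\[
\gamma(Y>u)\le\sum_{p\ge1}e^{-p-u/6}\le e^{-u/6},
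\]
and so $\int e^{Y/12}d\gamma\le2$.

Put $x_t=\sqrt2\re(e^{\ii t}z)$ and $\bar Y(z)=\frac1{2\pi}\int_0^{2\pi}Y(x_t)dt$. We use the rotation invariance of $\nu$, then \eqref{e:marginal}, and then the entropy inequality $E[F^2U]\le\Ent(F^2)+\log E[e^U]$. This yields
\begin{equation}\label{e:Ybar}
E_\nu\bar Y=\iint F(x)^2\,Y\Big(\frac{x+x'}{\sqrt2}\Big)\gamma(dx)\gamma(dx')\le12\big(\Ent(F^2)+\log2\big)\le12n\eta .
\end{equation}

Next we bound $b_p$ in terms of $\bar Y$. For fixed $z$, the function
\[
Q(\zeta)=\zeta^pA_p\big((\zeta^{-1}z+\zeta\bar z)/\sqrt2\big)
\]
is a vector-valued polynomial in $\zeta$. It satisfies $|Q(e^{-\ii t})|=|A_p(x_t)|$ and $|Q(0)|^2=b_p(z)/(2^pp!)$. Since $|Q|^{2/p}$ is subharmonic and $p!\le p^p$,
\[
b_p(z)^{1/p}\le\frac{2p}{2\pi}\int_0^{2\pi}|A_p(x_t)|^{2/p}dt\le2\big(6p+\bar Y(z)\big).
\]

Take $w_p=2^p$. As $(n)_p\ge(n/2)^p$, we obtain
\[
w:=\sum_{1\le p\le\delta n}\frac{w_pb_p}{(n)_p}\le\sum_{1\le p\le\delta n}\Big(\frac{8(6p+\bar Y)}n\Big)^p .
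\]
Where $\bar Y\le\delta n$, each fraction on the right is at most $1/2$, and so
\[
w\le\sum_{p\ge1}2^{1-p}\,\frac{8(6p+\bar Y)}n=\frac{192+16\bar Y}n .
\]
Elsewhere $1\le112\bar Y/n$. Thus $\min(1,w)\le(192+112\bar Y)/n$ everywhere, and \eqref{e:Ybar} gives $E_\nu\min(1,w)\le1536\,\eta$.

Lemma \ref{l:dual} now provides $g$ with $\|g\|\le1$, $\|f-g\|^2\le1536\,\eta$, and $\eps_p(g)^2\le1536\,\eta\,2^{-p}$ for $1\le p\le\delta n$. (If $\delta n<1$, take $g=f$.) Since $1/n\le\eta\le1+\log9$, Lemma \ref{l:middle}(ii) completes the proof.\qed

\subsection{Proof of Proposition \ref{p:key}(B)}
The preceding argument loses constant factors in the exponent. To reach every $\alpha<1$, we first carry the hypothesis over from $F$ to $\Phi$.

\begin{lemma}\label{l:threshold}
For each $\alpha\in(0,1)$ there is $\beta\in(0,1)$ such that $\nu(|\Phi|^2>e^{\beta n})\to0$ along every sequence of finite unit kernels with $n\to\infty$ and $\mathcal E_\alpha(F)\to0$.
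\end{lemma}

\begin{proof}
\emph{Step 1: the drift.} Let $(Z_t)_{0\le t\le1}$ be a Brownian motion in $\CC^D$ with $Z_1\sim\gamma_\CC$, and let $(\mathscr G_t)$ be its filtration. Let $\mathbb Q$ be the equivalent probability measure with density $|\Phi(Z_1)|^2$, so that $Z_1\sim\nu$ under $\mathbb Q$. The density process is $M(t,Z_t)$, where
\[
M(t,\zeta)=\int|\Phi(\zeta+\sqrt{1-t}\,w)|^2\gamma_\CC(dw).
\]
With $\nabla$ denoting the holomorphic gradient, put
\[
v_t=\frac{\nabla M}{M}(t,Z_t)=E_{\mathbb Q}\Big[\frac{\nabla\Phi}{\Phi}(Z_1)\Bigm|\mathscr G_t\Big],\qquad
K_t=E_{\mathbb Q}\Big[\Big|\frac{\nabla\Phi}{\Phi}(Z_1)\Big|^2\Bigm|\mathscr G_t\Big].
\]
Then $v$ is a $\mathbb Q$-martingale, $|v_t|^2\le K_t$, and $E_{\mathbb Q}K_t=\int|\nabla\Phi|^2d\gamma_\CC=n$. The formulae of It\^o and Girsanov give
\begin{equation}\label{e:ito}
\log|\Phi(Z_1)|^2=\int_0^1|v_t|^2dt+\mathcal N_1,
\end{equation}
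where $\mathcal N$ is a $\mathbb Q$-martingale started at $0$ with bracket $2\int|v_t|^2dt$. In particular $E_{\mathbb Q}\mathcal N_1^2\le2n$.

\emph{Step 2: at all times, $|v_t|^2$ is at most about $n$.} Fix $t\in(0,1)$. Write $\Phi(\sqrt t\,y+\sqrt{1-t}\,w)=\sum_{j=0}^n\Phi_j(y,w)$, where $\Phi_j$ has degree $j$ in $y$ and degree $n-j$ in $w$. Let $\pi_j(y)=\int|\Phi_j(y,w)|^2\gamma_\CC(dw)$. The binomial formula gives
\begin{equation}\label{e:pi}
\int\pi_j\,d\gamma_\CC=\binom njt^j(1-t)^{n-j}.
\end{equation}
Under $\mathbb Q$, the variable $y=Z_t/\sqrt t$ has density $\pi=\sum_j\pi_j$ with respect to $\gamma_\CC$, and
\[
(1-t)K_t=\sum_j(n-j)\frac{\pi_j(y)}{\pi(y)}.
\]
By \eqref{e:pi}, this is a conditional expectation of a binomial variable with parameters $n$ and $1-t$. Hence $E_{\mathbb Q}|K_t/n-1|\le(t/(n(1-t)))^{1/2}$. Integrating in $t$, we get
\begin{equation}\label{e:alltimes}
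E_{\mathbb Q}\int_0^1\big(|v_t|^2/n-1\big)_+dt\le2n^{-1/2}.
\end{equation}

\emph{Step 3: at small times, $|v_t|^2$ is at most about $\alpha n$.} Keep $t$ fixed. For $x\in\RR^D$ and $y\in\CC^D$, put
\[
\Psi(x,y)=\int F\big(\sqrt{1-t}\,x+\sqrt t\,(y+x')\big)\gamma(dx').
\]
This is the Segal--Bargmann transform, in the variable $x'$, of $F(\sqrt{1-t}\,x+\sqrt t\,x')$. Transforming $\Psi$ in $x$ gives $\Phi(\sqrt t\,y+\sqrt{1-t}\,w)$. Therefore $\mu=|\Psi|^2\,\gamma\otimes\gamma_\CC$ is a probability measure. Its $y$-marginal has density $\pi$, and its $x$-marginal has density
\[
U(x)=\int F(\sqrt{1-t}\,x+\sqrt t\,x')^2\gamma(dx').
\]
Regard $v_t$ as a function of $y$. Gaussian integration by parts and the isometry show that
\[
E_\mu[x\mid y]=\frac2{\pi(y)}\re\int\bar\Psi\,\nabla_x\Psi\,d\gamma=2\sqrt{1-t}\,\re v_t .
\]
The entropy of a probability measure relative to $\gamma$ is at least half the squared length of its mean. Hence
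\begin{equation}\label{e:mean}
2(1-t)|\re v_t|^2\le E_\mu\Big[\log\frac{|\Psi|^2}{U}+\log U+\log\frac1\pi\Bigm| y\Big].
\end{equation}

We bound the three terms in turn. A homogeneous holomorphic polynomial of degree $j$ lies in the $j$th chaos of $\gamma_\CC$. So hypercontractivity gives $\|\Psi(x,\cdot)\|_4\le\|\Psi(x,\sqrt3\,\cdot)\|_2$. By the Cauchy--Schwarz inequality and \eqref{e:pi},
\[
E_\mu\Big[\frac{|\Psi|}{\sqrt U}\Big]\le\int\|\Psi(x,\cdot)\|_4^2\,\gamma(dx)\le\sum_j\binom nj(3t)^j(1-t)^{n-j}\le e^{2tn}.
\]
Since $(\log u)_+\le u$, it follows that $E_\mu(\log(|\Psi|^2/U)-4tn)_+\le2$. For the second term, the function $u\mapsto u(\log u-\alpha n)_+$ is convex, so Jensen's inequality gives $E_\mu(\log U-\alpha n)_+\le n\mathcal E_\alpha(F)$. For the third, $E_\mu(\log(1/\pi))_+\le E_\mu[1/\pi]\le1$. Inserting these bounds in \eqref{e:mean}, we find
\[
E_{\mathbb Q}\big(2(1-t)|\re v_t|^2-(\alpha+4t)n\big)_+\le n\mathcal E_\alpha(F)+3 .
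\]
The substitution $Z\mapsto\ii Z$ preserves $\mathbb Q$ and multiplies $v_t$ by $-\ii$. So the same bound holds with $\im v_t$ in place of $\re v_t$. Averaging the two, we obtain
\begin{equation}\label{e:smalltime}
E_{\mathbb Q}\big((1-t)|v_t|^2-(\alpha+4t)n\big)_+\le n\mathcal E_\alpha(F)+3 .
\end{equation}

\emph{Step 4: conclusion.} Choose $t_0\in(0,1)$ with $\alpha_0:=(\alpha+4t_0)/(1-t_0)<1$. The process $(|v_t|^2/n-\alpha_0)_+$ is a $\mathbb Q$-submartingale. By \eqref{e:smalltime} at $t_0$, its expectation tends to $0$ uniformly in $t\le t_0$. On $[t_0,1]$ we use \eqref{e:alltimes}. Then \eqref{e:ito} shows that
\[
E_\nu\big(n^{-1}\log|\Phi|^2-t_0\alpha_0-(1-t_0)\big)_+\longrightarrow0 .
\]
Any $\beta$ with $1-t_0(1-\alpha_0)<\beta<1$ has the required property.
\end{proof}

We now prove part (B), dropping the index $k$. With $\beta$ as in Lemma \ref{l:threshold}, choose $\beta_1$ and $\delta\in(0,1/4]$ such that $\beta+\delta<\beta_1<1-\delta$.

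Let $b=\sum_j|h_j(z)|^2$ be a test of degree $p\le\delta n$. For an integer $q\ge1$, we have
\[
\int|h_{j_1}(z)\cdots h_{j_q}(z)|^2d\gamma_\CC\le(pq)!\,\|h_{j_1}\|^2\cdots\|h_{j_q}\|^2,
\]
because symmetrization does not increase norms. Hence $\int b^qd\gamma_\CC\le(pq)!$. Take $q=\lfloor\beta_1n/p\rfloor$ and $r=pq$, so that $(\beta_1-\delta)n<r\le\beta_1n$. Then
\[
\gamma_\CC\big(b>(\beta_1n)^p\big)\le r!/r^r\le3\sqrt n\,e^{-(\beta_1-\delta)n}.
\]
Consequently, for any tests $b_p$, the event that $b_p>(\beta_1n)^p$ for some $p\le\delta n$ has $\nu$-measure at most
\[
\kappa:=\nu(|\Phi|^2>e^{\beta n})+3n^{3/2}e^{-(\beta_1-\delta-\beta)n}.
\]
This number is positive, does not depend on the tests, and tends to $0$.

Put $\theta=(\beta_1/(1-\delta))^{1/2}<1$ and $w_p=\kappa\theta^{-p}$. Since $(n)_p\ge((1-\delta)n)^p$, we have $w_pb_p/(n)_p\le\kappa\theta^p$ outside the above event. So Lemma \ref{l:dual} applies with the bound $\kappa/(1-\theta)$. It gives $g$ with $\|g\|\le1$, $\|f-g\|^2\le\kappa/(1-\theta)$, and $\eps_p(g)^2\le\theta^p/(1-\theta)$ for $1\le p\le\delta n$. We conclude by Lemma \ref{l:middle}(ii).\qed

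\subsection{Proofs of Theorems \ref{t:transfer} and \ref{t:criterion}}
For $g\in H^{\odot n}$, put $\eps(g)=\sum_{p=1}^{n-1}\eps_p(g)$. Wigner integrals for which this sum is small are close, in operator norm, to an exact semicircular family of operators on $\mathcal F$. We construct this family first.

Let $g_i\in H^{\odot n_i}$, $i=1,\dots,d$, be orthonormal in $\mathcal F$, and assume that $\eps:=\max_i\eps(g_i)\le1/(2d)$. Put $L_i=L(g_i)$, and consider the row operator $L=(L_1,\dots,L_d)\colon\mathcal F^d\to\mathcal F$. Then $L^*L=1+\Delta$, where
\begin{equation}\label{e:Delta}
\Delta_{ij}=0\ \text{ if }n_i=n_j,\qquad \Delta_{ij}=\Delta_{ji}^*=L(g_i\con{n_i}g_j)\ \text{ if }n_i<n_j .
\end{equation}
Thus $\|\Delta\|\le d\eps\le1/2$. Define
\[
V=(V_1,\dots,V_d)=L(1+\Delta)^{-1/2},\qquad \tilde s_i=V_i+V_i^* .
\]
Let $\mathcal K$ be the closed span of the vectors $V_{i_1}\cdots V_{i_r}\Omega$, $r\ge0$, and let $P$ be the projection onto $\mathcal K$.

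\begin{lemma}\label{l:model}
The projection $P$ commutes with each $V_i$. In the vacuum state, $\tilde s$ has the distribution of a semicircular family with identity covariance. Moreover, $\|L_i-V_i\|\le d\eps$ and $\|I^S(g_i)-\tilde s_i\|\le(2d+1)\eps$.
\end{lemma}

\begin{proof}
We have $V_i^*V_j=\mathbf 1_{i=j}$ and $V_i^*\Omega=0$. So the vectors spanning $\mathcal K$ are orthonormal, and $\mathcal K$ reduces the $V_i$. On $\mathcal K$, the $V_i$ act as the creation operators of the full Fock space over $\CC^d$. This proves the first two claims. The estimates follow from $L-V=V((1+\Delta)^{1/2}-1)$ and \eqref{e:wick}.
\end{proof}

\begin{lemma}\label{l:qual}
Consider an admissible sequence. Suppose that there are fully symmetric kernels $g_k^{(i)}$, of the same orders as the $f_k^{(i)}$, with $\|f_k^{(i)}-g_k^{(i)}\|\to0$ and $\eps(g_k^{(i)})\to0$ for all $i$. Then $X_k\to s$ weakly.
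\end{lemma}

\begin{proof}
The Gram matrix $\Gamma_k$ of $g_k=(g_k^{(i)})_i$ tends to $c$, and $\Gamma_k^{-1/2}$ only combines kernels of equal order. For large $k$, apply Lemma \ref{l:model} to $\Gamma_k^{-1/2}g_k$. The tuple $c^{1/2}\tilde s$ has the distribution of $s$ in the vacuum state, and it differs from $I^S(g_k)$ by $o(1)$ in operator norm. In turn, $I^S(g_k)$ differs from $X_k$ by $o(1)$ in $L^2(\ff)$. Duhamel's bound in these two norms gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:transfer}]
By passing to subsequences, we may assume that, for each $i$, the order $n_k^{(i)}$ is constant or tends to infinity. We check the hypothesis of Lemma \ref{l:qual} for a fixed $i$, which we omit from the notation.

If the order is constant, we are in case (1). By \cite{NP}, all nontrivial contractions of $f_k$ tend to $0$. In view of \eqref{e:epsrho}, we can take $g_k=f_k$.

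Suppose that $n_k\to\infty$. In both cases $F_k^2$ converges in law to a variable of mean $1=E[F_k^2]$, so it is uniformly integrable. By \eqref{e:Ealpha}, $\limsup_k\Ent(F_k^2)/n_k\le\alpha$ for every $\alpha>0$. Hence $\eta_k:=(1+\Ent(F_k^2))/n_k\to0$. The kernels given by Proposition \ref{p:key}(A) satisfy $\|f_k-g_k\|+\eps(g_k)=O(\sqrt{\eta_k})$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:criterion}]
We again omit $i$. By \eqref{e:epsrho} and \eqref{e:number}, both (3) and (4) say that $\eps_1(f_k)\to0$. It is clear that (1) implies (2). By \eqref{e:Ealpha}, Proposition \ref{p:key}(B) applies. Let $g_k$ be the kernels it provides, and note that $|\eps_1(f_k)-\eps_1(g_k)|\le\|f_k-g_k\|\to0$.

Assume (2). Then the law of $I^S(g_k)$ also converges weakly to the semicircular law. These operators are uniformly bounded by \eqref{e:wick}, so their fourth moments tend to $2$. Since $\|g_k\|\to1$, \eqref{e:four} gives $\rho_1(g_k)\to0$, and (3) follows.

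Assume (3). By Lemma \ref{l:middle}(i) and \eqref{e:epsrho}, $\eps_p(g_k)\to0$ uniformly in $1\le p\le n_k-1$. The geometric bound in Proposition \ref{p:key}(B) then gives $\eps(g_k)\to0$. Lemma \ref{l:qual} yields (1).
\end{proof}

\subsection{Proof of Theorem \ref{t:entropy}}
Put $\eta=\max_i(1+\Ent(F_i^2))/n_i$ and $n_*=\min_in_i$, so that $1/n_*\le\eta$. The symbols $\lesssim$ and $O(\cdot)$ hide constants depending only on $d$ and $\lambda$. Applying \eqref{e:taylor} with $A=a_0\otimes1$ shows that the distance to be estimated is at most $1$. We may therefore assume that $\eta$ is small. Proposition \ref{p:key}(A) and Lemma \ref{l:model} produce errors of size $\sqrt\eta$, and we must show that their first-order contributions are only $O(\eta)$.

\emph{Step 1: normalization.} Apply $c^{-1/2}$, which only combines kernels of equal order, to the $f_i$ and to their approximants from Proposition \ref{p:key}(A). This changes the distance, and the bounds of that proposition, by bounded factors. As only those bounds are used below, we may assume that the $f_i$ are orthonormal.

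Let $\Pi$ be the projection onto the span of the approximants. Then $\Pi f_i$ is a combination, with bounded coefficients, of the approximants of order $n_i$, and $\|f_i-\Pi f_i\|^2\lesssim\eta$. The Gram matrix $\Gamma$ of the $\Pi f_i$ is thus $1+O(\eta)$. Set $g=\Gamma^{-1/2}\Pi f$ and $r_i=f_i-g_i$. The $g_i$ are orthonormal and $\la f_i,g_j\ra=(\Gamma^{1/2})_{ij}$. Therefore
\begin{equation}\label{e:setup}
\|r_i\|^2\lesssim\eta,\qquad|\la r_i,g_j\ra|\lesssim\eta,\qquad\eps_p(g_i)^2\lesssim\eta\,\theta^{\min(p,n_i-p)}\quad(1\le p<n_i).
\end{equation}
We apply Lemma \ref{l:model} to these $g_i$, with $\eps\lesssim\sqrt\eta$, and write $G_i=I^S(g_i)$.

\emph{Step 2: $\|Pr_j\|\lesssim\eta$.} Since $r_j\perp\Omega$,
\[
\|Pr_j\|^2\le\sum_k|\la r_j,V_k\Omega\ra|^2+\sum_{k,l}\|V_l^*V_k^*r_j\|^2 .
\]
Replacing $V$ by $L$ changes each quantity under a square by $O(\sqrt\eta\,\|r_j\|)=O(\eta)$. By \eqref{e:setup}, $\la r_j,L_k\Omega\ra=O(\eta)$. Because $r_j$ is symmetric, $\|L_l^*L_k^*r_j\|\le\|r_j\|\,\|h\|$, where $h$ is the symmetrization of $g_k\otimes g_l$. Sorting permutations by the number of variables exchanged between the two factors gives
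\[
\|h\|^2=\binom{n_k+n_l}{n_k}^{-1}\sum_p\binom{n_k}p\binom{n_l}p\|g_k\con pg_l\|^2 .
\]
The weights in this sum add up to one. For $0<p<\max(n_k,n_l)$, the squared norm is $O(\eta)$ by \eqref{e:setup}. There are at most two other terms, each of weight at most $1/n_*\le\eta$. Thus $\|h\|^2\lesssim\eta$, and the claim follows.

\emph{Step 3: $\|P(G_i-\tilde s_i)P\|\lesssim\eta$.} We have
\[
G_i-\tilde s_i=(L_i-V_i)+(L_i-V_i)^*+\sum_{p=1}^{n_i-1}T_p(g_i),\qquad L-V=\tfrac12V\Delta+O(\eta).
\]
Since $P$ commutes with the $V_j$, it suffices to bound $P\Delta_{ij}P$ and $\sum_pPT_p(g_i)P$.

For a kernel $h$ of order $m\ge1$, let $[h]_k$ be the norm of the kernel obtained by integrating the first $\min(m,n_k)$ variables of $h$ against $g_k$. Then $[h]_k=\|L_k^*L(h)\|$. The range of $L(h)$ is orthogonal to $\Omega$, and $\mathcal K\ominus\CC\Omega$ is contained in the range of $V$. Hence
\begin{equation}\label{e:PL}
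\|PL(h)\|\le\|V^*L(h)\|\lesssim\max_k\,[h]_k .
\end{equation}

Let $n_i<n_j$, and let $h=g_i\con{n_i}g_j$ as in \eqref{e:Delta}, of order $m=n_j-n_i$. If $m<n_*$, then $[h]_k\le\eps_m(g_k)\,\eps_{n_i}(g_j)\lesssim\eta$. If $m\ge n_*$, then $[h]_k\le\eps_{n_i}(g_j)\lesssim\sqrt\eta\,\theta^{n_*/2}\lesssim\eta$. So $\|P\Delta_{ij}P\|\lesssim\eta$ for all $i,j$.

We turn to the operators $T_p(g_i)$. Those with $\min(p,n_i-p)>n_*/2$ have total norm $\lesssim\sqrt\eta\,\theta^{n_*/4}\lesssim\eta$. By taking adjoints, it remains to treat $1\le p\le n_*/2$. For such $p$, we have $T_p(g_i)\Omega=0$ and $T_p(g_i)L_l=L(g_i\con pg_l)$. So \eqref{e:PL} gives
\[
\|PT_p(g_i)P\|\le\|PT_p(g_i)V\|\lesssim\max_{k,l}\,[g_i\con pg_l]_k .
\]
Put $q=n_i-p$ and $h=g_i\con pg_l$. The first $q$ variables of $h$ come from $g_i$, and the other $n_l-p$ come from $g_l$. There are three cases.
\begin{itemize}
\item If $n_k\le q$, then $[h]_k\le\eps_{n_k}(g_i)\,\eps_p(g_l)\lesssim\eta\,\theta^{p/2}$.
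\item If $q<n_k<q+n_l-p$, then $g_k\con qg_i$ has norm at most $\eps_p(g_i)$ and order $m=n_k-q+p<n_l$. All its variables are integrated against $g_l$. Hence $[h]_k\le\eps_p(g_i)\,\eps_m(g_l)\lesssim\eta\,\theta^{p/2}$.
\item If $n_k\ge q+n_l-p$, then both $q$ and $n_k-q$ are at least $n_*/2$. Hence $[h]_k\le\|g_k\con qg_i\|\le\eps_q(g_k)\lesssim\sqrt\eta\,\theta^{n_*/4}$.
\end{itemize}
Since $n_*\theta^{n_*/4}\lesssim n_*^{-1/2}\le\sqrt\eta$, the sum over $p\le n_*/2$ is $O(\eta)$.

\emph{Step 4: conclusion.} Fix a pencil $a$ of size $N$. Put $A=a(\tilde s)$, $B=a(G)$ and $R=\sum_{j\ge1}a_j\otimes I^S(r_j)$, so that $a(X)=B+R$. These operators act on $L^2(M_N(\CC),\tr)\otimes\mathcal F$. The unit vector $\Xi=1\otimes\Omega$ implements $\tau$ on $M_N(\CC)\otimes\mathscr A$, and $\la e^{\ii A}\Xi,\Xi\ra=\tau(e^{\ii a(s)})$. For $|u|\le1$,
\begin{equation}\label{e:orbit}
e^{\ii uA}\Xi\in M_N(\CC)\otimes\mathcal K,\qquad\|e^{\ii uA}\Xi-e^{\ii ua_0}\otimes\Omega\|\le2|a| .
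\end{equation}
As $\|B-A\|\lesssim|a|\sqrt\eta$, Duhamel's formula gives
\[
\la(e^{\ii B}-e^{\ii A})\Xi,\Xi\ra=\ii\int_0^1\big\la(B-A)e^{\ii uA}\Xi,\,e^{\ii(u-1)A}\Xi\big\ra\,du+O(|a|^2\eta).
\]
Replace the two vectors in the integrand by $e^{\ii ua_0}\otimes\Omega$ and $e^{\ii(u-1)a_0}\otimes\Omega$. By \eqref{e:orbit} and Step 3, this costs $O(|a|^2\eta)$. The new integrand is zero, because the $G_j$ and $\tilde s_j$ are centered. Hence $|\tau(e^{\ii B})-\tau(e^{\ii a(s)})|\lesssim|a|^2\eta$.

Finally, $R\Xi=\sum_ja_j\otimes r_j$ has norm $\|R\|_2\lesssim|a|\sqrt\eta$. By \eqref{e:taylor},
\[
\tau(e^{\ii(B+R)})-\tau(e^{\ii B})=\ii\la e^{\ii B}\Xi,R\Xi\ra+O(|a|^2\eta)=\ii\la e^{\ii A}\Xi,R\Xi\ra+O(|a|^2\eta).
\]
The vector $R\Xi$ is orthogonal to $e^{\ii a_0}\otimes\Omega$, and $\|(1\otimes P)R\Xi\|\lesssim|a|\eta$ by Step 2. So \eqref{e:orbit} shows that the last inner product is $O(|a|^2\eta)$. This proves that $\dd(X,s)\lesssim\eta$.\qed

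\subsection{Proof of Proposition \ref{p:sharp}}
Put $u_j=(e_{2j-1}+\ii e_{2j})/\sqrt2$ and $h_j=(u_j^{\otimes n}+\bar u_j^{\otimes n})/\sqrt2$. The $h_j$ are orthonormal in $H^{\odot n}$, and $\rho_p(h_j)=1/2$ for $1\le p<n$. Moreover,
\[
\frac{I^W(h_j)}{\sqrt{n!}}=\frac{\sqrt2\,\re\zeta_j^n}{\sqrt{n!}},\qquad I^S(h_j)=\frac{\mathsf c_j^n+\mathsf c_j^{*n}}{\sqrt2},
\]
where the $\zeta_j$ are independent standard complex Gaussian variables and the $\mathsf c_j$ are free standard circular elements. It is known that $\|\mathsf c_j^n\|^2=(n+1)^{n+1}/n^n$, see \cite{La}. Hence $\|I^S(h_j)\|^2\le11n$. In parts (b)--(d), the sequences are indexed by the order $n$.

\smallskip
(a) Let $m=n9^n$, and set
\[
g=m^{-1/2}\sum_{j=3}^{m+2}e_j^{\otimes n},\qquad f=\sqrt{1-\delta}\,g+\sqrt\delta\,h_1 .
\]
Let $F'$ and $F''$ be the normalized Wiener integrals of $g$ and $h_1$. The variable $F'$ is a normalized sum of $m$ independent variables with fourth moment at most $9^n$, so $E[F'^4]\le4$. From $F^2\le4\max(F'^2,\delta F''^2)$ and Jensen's inequality,
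\[
\Ent(F^2)\le16E[F'^4]+4\delta E[F''^2\log(1+4F''^2)]\le64+4\delta\log(1+4\cdot9^n).
\]
Since $\delta n\ge576$, the first inequality in (a) follows.

Put $Y=I^S(h_1)$. By \eqref{e:four}, $\ff(Y^4)\ge n/2$. Together with $Y^2\le11n$, this gives $\ff(Y^2\mathbf 1_{\{Y^2>n/4\}})\ge1/44$. On the spectral set $\{Y^2>n/4\}$ we have $\sqrt\delta\,|Y|\ge12$, and therefore
\[
\|(\sqrt\delta\,|Y|-6)_+\|_2^2\ge\delta/176 .
\]
For self-adjoint $T$, the number $\|(|T|-r)_+\|_2$ is the $L^2$ distance from $T$ to the operator norm ball of radius $r$. By \eqref{e:wick}, $\|X-\sqrt\delta\,Y\|\le2+(n-1)/\sqrt m\le3$. It follows that $\|(|X|-3)_+\|_2^2\ge\delta/176$.

Fix a smooth function $\chi\colon\RR\to[0,1]$, equal to $1$ on $[-2,2]$ and supported in $[-3,3]$. Let $\psi(x)=x^2\chi(x)$. Then
\[
\ff(\psi(s))-\ff(\psi(X))=\ff\big(X^2(1-\chi(X))\big)\ge\|(|X|-3)_+\|_2^2\ge\delta/176 .
\]
As $\psi$ is a fixed Schwartz function, we obtain $d_{\mathcal C_2}(X,s)\ge\delta/C$.

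\smallskip
(b) Take the same kernels with $\delta=n^{-1/4}$. By Lyapunov's central limit theorem, $F'$ converges in law to $\mathscr N(0,1)$, and so does $F$. On the other hand, $E[F^4]\ge\delta^2E[F''^4]=\frac32\delta^2\binom{2n}n$, and \eqref{e:four} gives $\ff(X^4)\ge\delta^2(n-1)/2$.

\smallskip
(c) Let $F=I^W(e_1)\cdots I^W(e_n)$. Its kernel satisfies $\eps_p(f)=\binom np^{-1/2}$, so $\eps(f)\to0$, and $X\to s$ weakly by Lemma \ref{l:qual}. Since $E\log|I^W(e_1)|<0$, the law of large numbers gives $F\to0$ almost surely.

\smallskip
(d) Let $f=n^{-1/2}(h_1+\dots+h_n)$. Then $\rho_p(f)=1/(2n)$ for $1\le p<n$. So assertion (3) holds, while $\ff(X^4)\to5/2$. Centered free self-adjoint variables satisfy Voiculescu's inequality \cite{Vo},
\[
\Big\|\sum_jY_j\Big\|\le\max_j\|Y_j\|+2\Big(\sum_j\|Y_j\|_2^2\Big)^{1/2}.
\]
It gives $\|X\|\le\sqrt{11}+2$. Weak convergence to the semicircular law would then force $\ff(X^4)\to2$, so assertion (2) fails.

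It remains to check \eqref{e:tail}. For fixed $t>0$, Minkowski's inequality and Stirling's formula give
\[
E|F|^{2+2t}\le(2n)^{1+t}\,\frac{\Gamma(n+nt+1)}{(n!)^{1+t}}=\exp\big(n(1+t)\log(1+t)+o(n)\big).
\]
Given $\alpha>1$, choose $t$ so small that $(1+t)\log(1+t)<\alpha t$. Then
\[
E[F^2\mathbf 1_{\{F^2>e^{\alpha n}\}}]\le e^{-\alpha tn}E|F|^{2+2t}\longrightarrow0,
\]
which is \eqref{e:tail}.\qed

\end{document}
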